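# MONTE CARLO INVERSE FOR EVERY SOLVABLE FINITE SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** LePage, Podgórski and Ryznar proposed a Monte Carlo method for finding a positive $\varphi$ with $\int g_i\varphi\,d\mu=c_i$, where $g_i\ge0$ and $c_i>0$. Its limit can violate the equations even when a positive solution exists. We give a method for every system of $N<\infty$ such equations that has a nonnegative solution. From a Poisson number of draws with mean $n\ge48(N+t)/\alpha$ it returns, with probability at least $1-e^{-t}$, a positive function within weighted $L^1$ distance $C\sqrt{(N+t)/(\alpha n)}$ of the set of exact solutions. Here $C$ is absolute, and $\alpha$ is a halfspace depth, positive exactly when the system is solvable. The rate is minimax optimal for $N\ge3$ and $\alpha\le1/20$. If a positive solution exists, the method can be tuned to converge almost surely to one, and a second method estimates a fixed positive solution without bias. No Borel method solves all solvable countable systems.

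*Key words and phrases.* Inverse problem, projection density, halfspace depth, stopping set, minimax rate.

## 1. Introduction

Let $\mu$ be a $\sigma$-finite measure on $(\Omega,\mathcal F)$, let $g_1,\dots,g_N$ be finite nonnegative measurable functions, and let $c_i>0$. We look for a nonnegative, preferably positive, $\varphi$ with $\int g_i\varphi\,d\mu=c_i$ for all $i$. Points where every $g_i$ vanishes play no role and are discarded. As in [12], fix a probability $P$ equivalent to $\mu$, the *working measure*, with expectation $E$. Put

$$W=\frac1N\sum_i\frac{g_i}{c_i},\qquad X_i=\frac{g_i}{c_iW},\qquad f=\varphi W\frac{d\mu}{dP}.$$

With $\mathbf X=(X_1,\dots,X_N)$ and $\mathbf 1=(1,\dots,1)$, the system becomes

$$E(f\mathbf X)=\mathbf 1,\qquad\text{where } X_i\ge0,\quad X_1+\dots+X_N=N. \tag{1}$$

The norm $E|f|=\int|\varphi|W\,d\mu$ does not depend on $P$, and every nonnegative solution has norm one.

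The convergence theorem of LePage, Podgórski and Ryznar [12, Corollary 3] says that averaged exponentiated gradient iterates almost surely maximize $E\ln(\pi\cdot\mathbf X)$ over probability vectors $\pi$ in the limit. The reciprocal of the maximizer solves (1) if the maximum is interior, but not in general. Their search beyond the simplex needs exact simplex maximizers and a test of whether $\pi\cdot\mathbf X\ge0$ almost surely. Even the exact maximizer over the larger set may fail to give a solution.

We replace this by a theorem that assumes only solvability and bounds the distance to an exact solution (Theorem 1 and Corollary 1). When a positive solution exists, we identify the almost sure limit and recover the solution of [12] whenever their limit is one (Theorem 2). Theorem 3 gives an unbiased method with no tuning parameter, and Theorem 4 gives matching lower bounds. The price is that we solve linear or convex programs on the sample, where [12] makes one cheap update per draw.

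## 2. Inverse problem

**2.1. Distance and depth.** Let $\mathcal S$ be the set of nonnegative solutions of (1). It is convex, and it is closed in $L^1(P)$ because $\mathbf X$ is bounded. Define

$$d(f)=\inf_{f'\in\mathcal S}E|f-f'|,\qquad \alpha=\inf_{a\cdot\mathbf 1=0}P(a\cdot\mathbf X\ge0).$$

If a positive solution exists, then positive solutions are dense in $\mathcal S$, so $d$ is also the distance to them. We call $\alpha$ the *depth*. It is Tukey's halfspace depth of $\mathbf 1$ for the law of $\mathbf X$.

The *extended simplex* $\mathcal L_{\mathbf X}$ of [12] is the closure in probability of $\{\pi\cdot\mathbf X\ge0:\pi\cdot\mathbf 1=1\}$. The *projection density* (PD) is the positive $X^*\in\mathcal L_{\mathbf X}$ with $E\ln(Y/X^*)\le0$ for all $Y\in\mathcal L_{\mathbf X}$. It is unique if it exists [12, Theorem 1].

**Example 1.** Let $dP=3\omega^2d\omega$ on $[0,1]$ and $\mathbf X=(2\omega,2-2\omega)$. The extended simplex equals the simplex. Since $E(X_2/X_1)=1/2$, Jensen's inequality gives $X^*=X_1$, and $1/X^*$ violates the second equation. Yet $1/(3\omega^2)$ is a positive solution, and $\alpha=1/8$.

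**Example 2.** Let $\mathbf X=(1+Z,1-Z)$, where $Z=\varepsilon$ with probability $3/4$ and $Z=-\varepsilon$ otherwise, on a two-point space. The only solution is $1/X^*=(2/3,2)$. The constant $1$ satisfies the equations to within $\varepsilon/2$, but $d(1)=1/2$. So small residuals do not imply closeness to a solution.

Now move a fraction $\varepsilon/(2+\varepsilon)$ of the mass to a new point where $Z=-1$. The depth stays at least $1/4$, but $EZ=0$, so $X^*$ jumps to $1$. Hence no rate depending only on $N$ and $\alpha$ is possible for estimating the PD itself.

**2.2. Basic properties.** Suppose $\mathcal S\ne\emptyset$. Since $\mathcal S$ is closed under countable convex combinations, some $h\in\mathcal S$ has a largest support $\Omega_0=\{h>0\}$. Every solution vanishes a.s. off $\Omega_0$. By separability of $\mathbb R^N$ we may delete a null set from $\Omega_0$ so that every inequality $\lambda\cdot\mathbf X\ge0$ that holds a.s. on $\Omega_0$ holds everywhere on it.

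Let $V$ be the space of functions $Y=\lambda\cdot\mathbf X$ on $\Omega_0$, and put

$$p(Y)=E(hY)=\lambda\cdot\mathbf 1,\qquad K=\{Y\in V:\ Y\ge0,\ p(Y)\le1\}.$$

The set $K$ is closed, bounded for the norm $E(h|Y|)$, and contains $0,X_1,\dots,X_N$. It is therefore a convex body in $V$.

The first proposition is essentially known from the theory of convex cores [4].

**Proposition 1.** *$\mathcal S\neq\emptyset$ if and only if $\alpha>0$. In that case some solution is bounded by $1/\alpha$.*

*Proof.* If $\alpha>0$, apply Lemma 1 of the Appendix with $\nu=P$ and $k=\alpha$.

Conversely, let $\mathcal S\ne\emptyset$ and $a\cdot\mathbf 1=0$. Then $E(h\,a\cdot\mathbf X)=0$. So either $a\cdot\mathbf X$ vanishes on $\Omega_0$, in which case $P(a\cdot\mathbf X\ge0)\ge P(\Omega_0)$, or $P(\Omega_0\cap\{a\cdot\mathbf X>0\})>0$. The last probability is lower semicontinuous in $a$. It is unchanged by positive scaling and by adding vectors of the first kind. By compactness of the unit sphere in a complementary subspace, it is bounded away from zero on vectors of the second kind. □

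For nonnegative $Y\in V$, let $s_Y=\min(Y,1)$ on $\Omega_0$ and $s_Y=0$ elsewhere. Let $\chi=-1$ on $\Omega_0$ and $\chi=1$ elsewhere. These bounded functions control the distance to $\mathcal S$, which the $X_i$ failed to do in Example 2.

**Proposition 2.** *If $\mathcal S\ne\emptyset$ and $f\ge0$ is integrable, then*

$$d(f)\le 1+E(f\chi)+2\sup_{Y\in K}\{E(fs_Y)-p(Y)\}.$$

*Proof.* Let $f_0=f1_{\Omega_0}$, and let $v$ range over nonnegative integrable functions vanishing off $\Omega_0$. The function
$$\Psi(x)=\inf\{E|v-f_0|:\ E(v\mathbf X)=x\}$$
is convex and nonnegative, and $d(f)=\Psi(\mathbf 1)+E(f-f_0)$.

Its domain lies in the span $H$ of $\mathbf X(\Omega_0)$. The map $a\mapsto E(h(a\cdot\mathbf X)\mathbf X)$ is positive definite on $H$, and $h(1+a\cdot\mathbf X)\ge0$ for small $a$. So $\Psi$ is finite near $\mathbf 1$ in $H$ and has a subgradient $\lambda$ there. Write $\lambda\cdot\mathbf X=1-2Y$ with $Y\in V$. For every $v$,

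$$\Psi(\mathbf 1)\le E|v-f_0|+E\big(v(2Y-1)\big)+1-2p(Y).$$

Taking large multiples of $1_{\{Y<0\}}$ for $v$ shows that $Y\ge0$. Taking $v=f_01_{\{Y\le1\}}$ gives
$$\Psi(\mathbf 1)\le2E(fs_Y)-Ef_0+1-2p(Y).$$
If $p(Y)>1$, replacing $Y$ by the constant $1\in K$ only increases the right side. □

**2.3. Infinite set of constraints.** The goal stated in [12] includes infinite systems. In that generality it cannot be reached, even with full knowledge of the data. Let $U$ be a sequence of independent uniform variables.

**Proposition 3.** *Consider countable systems with $\{0,1\}$-valued $g_i$ on a countably infinite $\Omega$ with counting measure. There are no Borel maps $\varphi_n(g,c,U)\in\mathbb R^\Omega$ that, for every such system with a positive solution, converge pointwise to a nonnegative solution with positive probability.*

*Proof.* Identify $\Omega$ with the finite sequences of natural numbers, and fix a positive summable $z$ on it. Given a nonempty tree $T\subset\Omega$, write $\varphi=z+y$ and impose

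$$\sum_{|s|=l}y_s=1\ \ (l\ge0),\qquad \sum_{|s'|=|s|,\,s'\ne s}y_{s'}+\sum_jy_{sj}=1\ \ (s\in\Omega),\qquad y_s=0\ \ (s\notin T).$$

For $s\in T$ repeat the equation $y_\emptyset=1$, so that the index set is fixed. In terms of $\varphi$ this is a system of the stated kind, and it is a Borel function of $T$.

If $T$ has an infinite branch, its indicator $y$ gives a positive solution. Conversely, any nonnegative solution has $y_\emptyset=1$ and $y_s=\sum_jy_{sj}$. Following nonzero values of $y$ produces an infinite branch of $T$.

If the maps existed, their probability of success would be a Borel function of $T$, positive exactly when $T$ has an infinite branch. But that set of trees is not Borel [11, Theorem 27.1]. □

From now on $N$ is finite.

**2.4. Connections with earlier work.** Rates for maximizing $E\ln(\pi\cdot\mathbf X)$ over the simplex, with no bound on the ratios $X_i/X_j$, are given by Tsai, Cheng and Li [20] and by Compton et al. [3]. Example 1 shows that no such rate can solve (1). The failure in that example is the non-attainment of Burg entropy studied by Borwein and Lewis [2].

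The closest result we know is that of Hayakawa, Lyons and Oberhauser [9]. They show that the number of draws needed for the convex hull of a sample in $\mathbb R^m$ to contain a point of depth $\alpha$ with probability at least $1/2$ lies between $1/(2\alpha)$ and $(3m+1)/\alpha$. This gives a discrete measure with the prescribed integrals. Corollary 1 shows that the same order of draws gives a function on all of $\Omega$ within any fixed distance of the exact solutions.

Several of our tools are borrowed. Dual prices of a sampled linear program are used in [1, 5, 14] to control the residuals and the objective of packing problems, and Li and Ye [13] prove convergence of such prices under nondegeneracy assumptions. Our random coefficients are those of priority sampling [7]; Ting [19] treats general adaptive thresholds. Lemma 2 is a form of the likelihood ratio identity for Poisson stopping sets [15, 22]. Lemma 5 is a classical covering bound [17, 18], and we use it in the spirit of the ratio covers of [3]. To our knowledge, the bound on the distance to exact solutions, its optimality and the unbiased construction are new.

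## 3. Monte Carlo solution over the extended simplex

**3.1. The algorithm and its error.** Let $\omega_1,\omega_2,\dots$ be draws from $P$ and put $\mathbf X^j=\mathbf X(\omega_j)$. Let $r_j$ be reciprocals of uniform variables on $(0,1)$, and let $(M_n)_{n\ge0}$ be a Poisson process of rate one. All these are independent. We write $\mathbb P$ and $\mathbb E$ for this randomness.

For $n,k>0$ consider the linear program

$$\text{maximize }\sum_{j\le M_n}r_ju_j\quad\text{subject to}\quad\sum_{j\le M_n}u_j\mathbf X^j=k\mathbf 1,\quad0\le u_j\le1. \tag{2}$$

Let $F=F_{n,k}$ be the event that it is feasible. By duality, $F$ holds exactly when

$$D(\lambda)=k\,\lambda\cdot\mathbf 1+\sum_{j\le M_n}(r_j-\lambda\cdot\mathbf X^j)_+$$

attains its minimum on $\mathbb R^N$. On $F$ let $\hat\lambda$ be the minimizer of least Euclidean norm, and return

$$f_{n,k}=\frac{n/k}{\max(1,\hat\lambda\cdot\mathbf X)}. \tag{3}$$

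As in [12], the output has one coefficient per constraint. The coefficients may have either sign, and no test of positivity is needed. All selections from samples in this paper are semialgebraic functions of the $\mathbf X^j$ and $r_j$, hence measurable.

**Theorem 1.** *For every system (1) and all $n,k>0$ the following hold.*

*(i) If $\mathcal S=\emptyset$, then $\mathbb P(F)=0$.*

*(ii) $\mathbb P(F)\ge1-2^{N+k}e^{-\alpha n/4}$.*

*(iii) If $t\ge0$ and $N+t\le k$, then*
$$\mathbb P\Big(F\ \text{ and }\ d(f_{n,k})>200\sqrt{(N+t)/k}\,\Big)\le e^{-t}.$$

*Proof.* On $F$ let $u$ be the optimal solution of (2) of least norm, and put $Q=k^{-1}\sum_ju_j\delta_{\omega_j}$. We write $Q(s)=\int s\,dQ$. Then $Q(\mathbf X)=\mathbf 1$, and $Q$ is a probability measure.

*(i)* If $\mathbb P(F)>0$, the measure $A\mapsto\mathbb E(Q(A)\mid F)$ is at most $nP/(k\mathbb P(F))$. Its density with respect to $P$ belongs to $\mathcal S$. This proves (i), and also shows that $Q(\Omega_0)=1$ a.s. on $F$. Consequently

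$$Q(\chi)=-1,\qquad Q(Y)=p(Y)\quad\text{for all }Y\in V. \tag{4}$$

*(ii)* Combine Lemma 4 with Lemma 1, applied to the counting measure on the draws.

*(iii)* We may assume $\mathcal S\neq\emptyset$. Put $f=f_{n,k}$ and $\Delta(s)=E(fs)-Q(s)$. Lemma 3 says that for a fixed $s:\Omega\to[-1,1]$, $0<\theta\le1$ and $x>0$, the inequality

$$\Delta(s)\le\theta\,Q(|s|)+\frac{3(N+x)}{\theta k} \tag{5}$$

holds on $F$ outside an event of probability $2e^{-x}$. We chain this over $K$. Although $Q$ is random, (4) allows us to use deterministic nets.

Let $\delta=\sqrt{(N+t)/k}\le1$, and let $L$ be the largest integer with $2^L\delta\le1$. Then $4^{-L}\le2\delta$. By Lemma 5, for each $l\ge0$ there is a set of at most $(6\cdot4^l)^N$ elements of $V$ containing, for each $Y\in K$, some $Y_l$ with

$$Y_l\ge Y,\qquad p(Y_l-Y)\le4^{-l}.$$

Let $\mathcal T_0$ consist of $\chi$ and the functions $s_{Y_0}$. For $1\le l\le L$ let $\mathcal T_l=\{s_{Y_l}-s_{Y_{l-1}}:Y\in K\}$. Then $|\mathcal T_l|\le e^{3N(l+1)}$. By (4),
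$$Q(|s_{Y_l}-s_{Y_{l-1}}|)\le p(Y_l-Y)+p(Y_{l-1}-Y)\le5\cdot4^{-l}.$$
The bound $Q(|s|)\le5\cdot4^{-l}$ holds trivially on $\mathcal T_0$ as well.

Apply (5) to each $s\in\mathcal T_l$, with $\theta=2^l\delta$ and $x=(l+1)(3N+2)+t$. The total exceptional probability is at most $\sum_{l\ge0}2e^{-2(l+1)-t}\le e^{-t}$. Since $N+x\le6(l+1)(N+t)$, outside the exceptional event

$$\Delta(s)\le\big(5+18(l+1)\big)2^{-l}\delta\qquad(s\in\mathcal T_l,\ 0\le l\le L).$$

Thus $\Delta(\chi)\le23\delta$, and summing over $l$ gives $\Delta(s_{Y_L})\le82\delta$ for all $Y\in K$. Since $s_Y\le s_{Y_L}$ and $Q(s_{Y_L})\le p(Y_L)\le p(Y)+2\delta$, we get

$$E(fs_Y)-p(Y)\le\Delta(s_{Y_L})+2\delta\le84\delta .$$

Finally $1+E(f\chi)=\Delta(\chi)$, so Proposition 2 gives $d(f)\le191\delta$. □

The bound in (iii) contains no unknown quantity, so it serves as an error certificate for a feasible run. The sample can also choose $k$. Let $\hat f_n=f_{n,k}$ for the largest $k\in\{1,2,4,\dots\}$ that makes (2) feasible, and let $\hat f_n=1$ if there is none.

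**Corollary 1.** *If $\mathcal S\ne\emptyset$, $t\ge0$ and $\alpha n\ge48(N+t)$, then with probability at least $1-e^{-t}$,*
$$d(\hat f_n)\le1400\sqrt{\frac{N+t}{\alpha n}}.$$

*Proof.* Let $k_0$ be the power of two in $(\alpha n/16,\alpha n/8]$. Then $k_0\ge3(N+t)$. By (ii), $k_0$ is infeasible with probability at most $4^{k_0}e^{-\alpha n/4}\le e^{-\alpha n/14}\le e^{-t}/2$.

For each $l\ge0$ apply (iii) with $k=2^lk_0$ and with $t+l+2$ in place of $t$. This is allowed because $N+t+l+2\le3\cdot2^l(N+t)$. The exceptional probabilities sum to less than $e^{-t}/2$, and every resulting bound is at most $200\sqrt{3(N+t)/k_0}$. □

**3.2. Almost sure limits and the PD.** We now let $n\to\infty$ through the integers, with deterministic $k=k_n$, and write $f_n=f_{n,k_n}$.

**Theorem 2.** *Assume that (1) has a positive solution, that $k_n/\ln n\to\infty$, and that $k_n/n\to\beta\in[0,\alpha)$. Then the PD $X^*$ exists. Almost surely, (2) is feasible for all large $n$, $d(f_n)\to0$, and the following hold.*

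*(i) If $\beta=0$, then $1/f_n\to X^*$ in $L^\infty(P)$ and $E\ln(1/f_n)\to E\ln X^*$. Moreover, $f_n\to1/X^*$ in $L^1(P)$ if and only if $1/X^*\in\mathcal S$.*

*(ii) If $\beta>0$, then $f_n$ converges in $L^\infty(P)$ to a positive solution. The limit is the unique maximizer of $E\ln f$ over $\{f\in\mathcal S:f\le1/\beta\}$. It equals $1/X^*$ if $X^*\ge\beta$.*

*Proof.* By the Glivenko–Cantelli theorem for halfspaces [6, Chapters 12–13],
$$n^{-1}\min_{a\cdot\mathbf 1=0}\#\{j\le M_n:a\cdot\mathbf X^j\ge0\}\to\alpha\quad\text{a.s.}$$
So Lemma 1 gives eventual feasibility. Theorem 1(iii) with $t=2\ln n$ and the Borel–Cantelli lemma give $d(f_n)\to0$. Fix an outcome with these two properties.

Let $H$ be the orthogonal complement of $\{b:b\cdot\mathbf X=0\text{ a.s.}\}$. With $\beta_n=k_n/n$ we can write $f_n=1/\max(\beta_n,b_n\cdot\mathbf X)$ a.s., where $b_n\in H$. For every $b$,

$$|E(f_n\,b\cdot\mathbf X)-b\cdot\mathbf 1|\le N|b|\,d(f_n). \tag{6}$$

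Fix $\beta'\in(\beta,\alpha)$ and put $\rho(b)=b\cdot\mathbf 1+E(b\cdot\mathbf X)_-/\beta'$. Since $f_n\,b_n\cdot\mathbf X\le1-(b_n\cdot\mathbf X)_-/\beta_n$, for large $n$ we have

$$\rho(b_n)\le1+N|b_n|\,d(f_n). \tag{7}$$

We claim that $\rho>0$ on $H\setminus\{0\}$. The bounded solution of Proposition 1 gives $b\cdot\mathbf 1\ge-E(b\cdot\mathbf X)_-/\alpha$. This proves the claim unless $b\cdot\mathbf X\ge0$ a.s. In that case $b\cdot\mathbf 1=E(h\,b\cdot\mathbf X)>0$, because $h>0$ a.s.

As $\rho$ is continuous and positively homogeneous, (7) shows that $(b_n)$ is bounded. Let $b$ be any limit point. Along a subsequence, $1/f_n\to\max(\beta,b\cdot\mathbf X)$ in $L^\infty(P)$. It remains to identify this limit.

*(i)* Since $Ef_n\to1$, Fatou's lemma gives $b\cdot\mathbf X>0$ a.s., and so $b\cdot\mathbf 1>0$. By (6) and Fatou's lemma, $E(Y/(b\cdot\mathbf X))\le1$ for every $Y=\pi\cdot\mathbf X\ge0$ with $\pi\cdot\mathbf 1=1$, and then for every $Y\in\mathcal L_{\mathbf X}$. Taking $\pi=b/(b\cdot\mathbf 1)$ gives $b\cdot\mathbf 1\ge1$, while (7) gives $b\cdot\mathbf 1\le1$. By Jensen's inequality $b\cdot\mathbf X$ is the PD. This also proves that the PD exists, since $k_n=\sqrt n$ is always an admissible choice.

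The functions $\ln f_n$ are uniformly bounded below, and they are uniformly integrable because $Ef_n$ is bounded. So their expectations converge. The last assertion follows from Scheffé's lemma and the closedness of $\mathcal S$.

*(ii)* The function $f=1/\max(\beta,b\cdot\mathbf X)$ is an $L^\infty$ limit of a subsequence of $(f_n)$, so $f\in\mathcal S$. If $f'\in\mathcal S$ and $f'\le1/\beta$, then

$$\ln f'-\ln f\le(f'-f)/f\le(f'-f)\,b\cdot\mathbf X. \tag{8}$$

The second inequality holds because $f'\le f$ where $b\cdot\mathbf X<\beta$. The right side has mean zero, and the first inequality is strict where $f'\ne f$. So $f$ is the unique maximizer.

If $X^*\ge\beta$, then $X^*+\varepsilon(X_i-X^*)\in\mathcal L_{\mathbf X}$ for small $\varepsilon$ of either sign. Differentiating at $\varepsilon=0$ gives $1/X^*\in\mathcal S$, as in [12, Theorem 1]. Then (8) applies with $f=1/X^*$. □

**Remark 1.** If the reciprocal of the simplex maximizer of [12] solves (1), then by Jensen's inequality that maximizer is $X^*$. So part (i) returns the same solution. Part (ii) also solves systems such as Example 1. Maximizing $E\ln f$ under moment equations is the population form of empirical likelihood [16]; the cap $1/\beta$ ensures that the maximum is attained.

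**3.3. An unbiased Monte Carlo.** By Example 2, convergence to $1/X^*$ has no uniform rate. We now construct a different fixed solution for which there is one.

For a sequence $(\omega_1,\omega_2,\dots)$, let $\tau$ be the first $m$ such that $\sum_{j\le m}w_j\mathbf X^j=\mathbf 1$ for some weights $0\le w_j\le1/N$. Then relax the cap, and let $(w_1,\dots,w_\tau)$ be the maximizer of $\sum_j\sqrt{w_j}$ subject to

$$\sum_{j\le\tau}w_j\mathbf X^j=\mathbf 1,\qquad0\le w_j\le2/N. \tag{9}$$

These weights sum to one. Put $w_j=0$ if $j>\tau$ or $\tau=\infty$. Define a random function by inserting its argument into the sample:

$$G(\omega)=\sum_{j\ge1}w_j(\omega_1,\dots,\omega_{j-1},\omega,\omega_j,\omega_{j+1},\dots).$$

The terms with $j>\tau$ vanish, and an insertion delays stopping by at most one step. So $G$ depends only on $\omega_1,\dots,\omega_\tau$, and $0\le G\le2\tau/N$.

**Theorem 3.** *Let $\mathcal S\ne\emptyset$. Then $\mathbb E\tau\le13N/\alpha$, and $f^\circ=\mathbb EG$ is a solution bounded by $26/\alpha$. It is positive a.s. if (1) has a positive solution. The mean $\overline G_B$ of $B$ independent copies of $G$ converges to $f^\circ$ in $L^2(P)$ almost surely. If $n=B\,\mathbb E\tau$ is the expected number of draws, then*

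$$\mathbb E\|\overline G_B-f^\circ\|_{L^2(P)}^2\le\frac{26}{\alpha B}\le\frac{338N}{\alpha^2n}.$$

*Proof.* Let $\tau'$ be the first $m$ such that, whenever $a\cdot\mathbf 1=0$, at least $N+1$ indices $j\le m$ satisfy $a\cdot\mathbf X^j\ge0$. Let $\tau^{(j)}$ be the value of $\tau$ after the $j$th draw is deleted. By Lemma 1, $\tau\le\tau'$ and $\tau^{(j)}\le\tau'$. The Poisson arrival time of draw number $\tau'$ has mean $\mathbb E\tau'$, so Lemma 4 gives

$$\mathbb E\tau'\le\int_0^\infty\min(1,2^{2N+1}e^{-\alpha x/4})\,dx\le13N/\alpha .$$

Inserting an independent draw at a fixed position preserves the law of the sequence. Hence

$$E(f^\circ\mathbf X)=\mathbb E\sum_jw_j\mathbf X^j=\mathbf 1,$$
$$\mathbb E\,E(G^2)\le\frac2N\,\mathbb E(\tau\,EG)=\frac2N\,\mathbb E\sum_jw_j\tau^{(j)}\le\frac2N\,\mathbb E\tau'\le\frac{26}\alpha .$$

The stated bounds follow. Almost sure convergence is the strong law in the separable Hilbert space of square integrable functions of $\mathbf X$.

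Now suppose $h>0$ a.s. Let $Z=\mathbf X-\mathbf 1$, and let $H$ be the span of the support of its law, so that $\dim H\le N-1$. Since $E(hZ)=0$, no nonzero $a\in H$ has $a\cdot Z\ge0$ a.s. The convex cone generated by the $Z(\omega_j)$ is therefore a.s. dense in $H$, and so equal to $H$.

Fix $\omega$ with $Z(\omega)\in H$. By Carathéodory's theorem, $-Z(\omega)$ is a.s. a nonnegative combination of some $N-1$ of the $Z(\omega_j)$. By exchangeability, with positive probability the first $N-1$ suffice. On that event, the first $N$ terms of $(\omega,\omega_1,\omega_2,\dots)$ carry nonnegative weights that satisfy the equations and charge the first term. The stopping time of this sequence is at least $N$. Mix these weights, in proportion $1/N$, with the weights bounded by $1/N$ that exist at the stopping time. The result satisfies (9) and has a positive first weight. Since the square root has infinite slope at zero, the maximizer also has $w_1>0$. Thus $f^\circ(\omega)>0$. □

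**3.4. Optimality.** Here a *method* is any measurable, possibly randomized, rule that knows $\mathbf X$, sees $P$ only through $n$ or $M_n$ independent draws, and returns a function $\hat f$.

**Theorem 4.** *There is an absolute $c>0$ with the following property. Let $N\ge3$, $0<\alpha_0\le1/20$, $n\ge1$ and $t\ge0$, and put*
$$\delta=\min\Big(1,\sqrt{(N+t)/(\alpha_0n)}\Big).$$
*For every method there is a system (1) on a finite space, with a positive solution and depth at least $\alpha_0$, such that with probability at least $ce^{-t}$,*
$$d(\hat f)\ge c\delta\qquad\text{and}\qquad\inf_{f\in\mathcal S}\|\hat f-f\|_{L^2(P)}\ge c\delta/\sqrt{\alpha_0}.$$

*Proof.* We force every solution to balance many pairs of points whose probabilities are unknown. Let $m=\lfloor(N-1)/2\rfloor\ge N/4$.

*A subspace.* By Kashin's theorem [10], there is an absolute $\gamma\in(0,1)$ and a subspace $J\subset\mathbb R^m$ of dimension at most $m/64$ such that

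$$\|x\|_1^2\ge4\gamma m\|x\|_2^2\qquad(x\in J^\perp). \tag{10}$$

After halving $\gamma$ and perturbing $J$ into general position, we may assume that no nonzero $y\in J$ has more than $m/64$ zero coordinates.

By Sauer's lemma [6, Chapter 13], there are at most $(64e)^{m/64}<e^{m/8}$ sets $\{i:y_i>0\}$ with $y\in J$. By Hoeffding's inequality [8], a random sign vector agrees with a given one in fewer than $m/4$ places with probability at most $e^{-m/8}$. So after changing the signs of suitable coordinates, every $y\in J$ has at least $m/4$ nonnegative coordinates. Every nonzero $y\in J$ then takes both signs, and by separation $J^\perp$ contains a strictly positive vector.

*The systems.* Let $\Omega=\{0,\pm1,\dots,\pm m\}$. Consider the functions

$$b_0(2\cdot1_{\{0\}}-1)+\sum_{i\le m}b_i(1_{\{i\}}-1_{\{-i\}})+\sum_{i\le m}y_i1_{\{i,-i\}},\qquad b\in\mathbb R^{m+1},\ y\in J. \tag{11}$$

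They form a space of dimension at most $2m\le N-1$. Choose $z_1,\dots,z_{N-1}$ spanning it, with $|z_i|\le1/N$. Put $z_N=-\sum_{i<N}z_i$ and $X_i=1+z_i$. For $q=16\alpha_0$, $0<\varepsilon\le1/2$ and $\sigma\in\{-1,1\}^m$, let

$$P_\sigma(0)=1-q,\qquad P_\sigma(\pm i)=\frac q{2m}(1\pm\varepsilon\sigma_i).$$

If $a\cdot\mathbf 1=0$, then $a\cdot\mathbf X$ has the form (11). If $b_0\ge0$, it is nonnegative at $0$. Otherwise it is nonnegative at one of $\pm i$ whenever $y_i\ge0$. So the depth is at least $\min(1-q,q/16)=\alpha_0$.

A function $f$ belongs to the solution set $\mathcal S_\sigma$ exactly when the measure $fP_\sigma$ gives mass $1/2$ to $0$ and mass $x_i$ to each of $\pm i$, where $x\in J^\perp$, $x\ge0$ and $\sum x_i=1/4$. In particular, a positive solution exists.

*Separation.* Put $|f|_*=\frac q{2m}\sum_{\omega\ne0}|f(\omega)|$. The norms of $f$ in $L^1(P_\sigma)$ and $L^2(P_\sigma)$ are at least $|f|_*/2$ and $|f|_*/(2\sqrt q)$ respectively. If $f\in\mathcal S_\sigma$ and $f'\in\mathcal S_{\sigma'}$ have masses $x$ and $x'$, then

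$$|f-f'|_*\ge\sum_{\sigma_i\ne\sigma_i'}\Big(\Big|\frac{x_i}{1+\varepsilon}-\frac{x'_i}{1-\varepsilon}\Big|+\Big|\frac{x_i}{1-\varepsilon}-\frac{x'_i}{1+\varepsilon}\Big|\Big)\ge2\varepsilon\sum_{\sigma_i\ne\sigma'_i}(x_i+x_i'). \tag{12}$$

Call a function *good for $\sigma$* if its $|\cdot|_*$-distance from $\mathcal S_\sigma$ is less than $\gamma\varepsilon/32$. Suppose it is good for $\sigma$, as witnessed by a solution with masses $x$. The set $I=\{i:x_i\ge1/(8m)\}$ has $\sum_Ix_i\ge1/8$, so (10) and the Cauchy–Schwarz inequality give $|I|\ge\gamma m$. If the function is also good for $\sigma'$, then (12) shows that $\sigma'$ differs from $\sigma$ in fewer than $\gamma m/4\le|I|/4$ places of $I$. By Hoeffding's inequality, any one function is good for at most a fraction $e^{-\gamma m/8}$ of all sign vectors.

*The case $t\le N$.* Take $\varepsilon^2=\min(1/4,\gamma m/(16nq))$. In both sampling schemes, the likelihood ratio of the data under $P_\sigma$ against the law with $\varepsilon=0$ has second moment at most $e^{nq\varepsilon^2}$. By the Cauchy–Schwarz inequality, the probability that $\hat f$ is good for the true $\sigma$, averaged over $\sigma$, is at most
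$$\big(e^{nq\varepsilon^2}e^{-\gamma m/8}\big)^{1/2}\le e^{-\gamma/32}.$$
So for some $\sigma$ the output is not good with probability at least $1-e^{-\gamma/32}$.

*The case $t>N$.* Take $\varepsilon^2=\min(1/4,t/(4nq))$. By (12), no function is good for both $\sigma$ and $-\sigma$. The Kullback–Leibler divergence between the two laws of the data is $nq\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le4nq\varepsilon^2\le t$. The two error probabilities of any test between them therefore sum to at least $e^{-t}/2$ [21, Lemma 2.6]. So under one of these laws the output is not good with probability at least $e^{-t}/4$.

In both cases $\varepsilon$ is at least an absolute multiple of $\delta$, which proves the theorem. □

**Remark 2.** Corollary 1 is thus sharp up to absolute constants in $N$, $\alpha$, $n$ and $t$ together, in the range of Theorem 4. For $t=0$ the lower bound extends, with a smaller $c$, to methods whose expected number of draws is at most $n$: stop the method after $\lceil2n/c\rceil$ draws and use Markov's inequality. So the order of the bound in Theorem 3 is also optimal in that range.

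## 4. Application – reconstruction of a density

Let $\mu=P$ be Lebesgue measure on $[0,1]$. Suppose we know the moments of orders $0,\dots,N-1$ of a density $\varphi_0$ with $1/A\le\varphi_0\le A$. Take for $g_i$ the Bernstein polynomials of degree $N-1$. They sum to one and each has integral $1/N$, so $c_i\le A/N$ and $W\ge1/A$.

If $a\cdot\mathbf 1=0$, then $y=W\,a\cdot\mathbf X$ is a polynomial of degree less than $N$ with $\int y\varphi_0=0$. Expansion in Legendre polynomials gives $\|y\|_\infty\le N^2\|y\|_1$. Therefore

$$\frac{\|y\|_1}{2A}\le\int y_+\varphi_0\le AN^2\|y\|_1\,P(y\ge0),$$

and so $\alpha\ge1/(2A^2N^2)$.

Let $n\ge96A^2N^2(N+t)$. By Corollary 1, with probability at least $1-e^{-t}$ the function $\hat f_n/W$ lies within

$$2000A^2N\sqrt{(N+t)/n}$$

in $L^1[0,1]$ of a positive density with exactly the prescribed moments. The number of draws is polynomial in $N$, although the moment matrix is exponentially ill conditioned. We do not claim that the power of $N$ is best possible for this particular problem.

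## 5. Appendix

**5.1. Lemmas.** The first lemma turns depth into a bounded solution.

**Lemma 1.** *Let $\nu$ be a finite measure with $\nu(a\cdot\mathbf X\ge0)\ge k>0$ whenever $a\cdot\mathbf 1=0$. Then $\int u\mathbf X\,d\nu=k\mathbf 1$ for some measurable $0\le u\le1$.*

*Proof.* The set $\{\int u\mathbf X\,d\nu:0\le u\le1,\ \int u\,d\nu=k\}$ is nonempty and convex. It is compact by weak compactness in $L^2(\nu)$, and it lies in the hyperplane $\{x:x\cdot\mathbf 1=Nk\}$. If it misses $k\mathbf 1$, then some $a$ with $a\cdot\mathbf 1=0$ has $\int u\,a\cdot\mathbf X\,d\nu<0$ for all such $u$. A suitable multiple of the indicator of $\{a\cdot\mathbf X\ge0\}$ contradicts this. □

Consider a measurable rule that assigns a vector $\lambda(y)\in\mathbb R^N$ to some of the finite configurations $y$ of points in $\Omega\times[1,\infty)$. Put
$$R(y)=\{(\omega,r):r\ge\lambda(y)\cdot\mathbf X(\omega)\}.$$
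Call the rule *local* if, whenever $\lambda(y)$ is defined, adding or deleting points outside $R(y)$ leaves it defined and unchanged.

**Lemma 2.** *Let $\xi$ be a Poisson process with finite intensity $\nu$, let $\lambda$ be local, and let $R=R(\xi)$. For bounded measurable $\psi$,*

$$\mathbb E\Big[\exp\Big(\sum_{z\in\xi\cap R}\psi(z)-\int_R(e^\psi-1)\,d\nu\Big);\ \lambda(\xi)\text{ defined}\Big]\le1.$$

*Proof.* Let $\Gamma_l$ be the set of $l$-tuples $y$ for which $\lambda(y)$ is defined and $y\subset R(y)$. By locality, $\lambda(\xi)$ is defined exactly when $\xi$ splits into such a $y$ and points outside $R(y)$. The splitting is unique, with $y=\xi\cap R$ and $R(y)=R$. Summing the Poisson probabilities over the number of outside points gives, for measurable $\Phi\ge0$,

$$\mathbb E[\Phi(\xi\cap R);\ \lambda(\xi)\text{ defined}]=\sum_{l\ge0}\frac1{l!}\int_{\Gamma_l}\Phi(y)e^{-\nu(R(y))}\,\nu^l(dy).$$

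Take for $\Phi$ the exponential in the statement. The right side becomes the same expression with $\Phi=1$ and intensity $e^\psi\nu$, which is a probability. □

We apply this to $\xi=\{(\omega_j,r_j):j\le M_n\}$. Almost surely,

$$\#\{j:r_j=\lambda\cdot\mathbf X^j\}\le N\quad\text{for every }\lambda\in\mathbb R^N. \tag{13}$$

Indeed, given the $\omega_j$, any $N+1$ such equalities would put a vector with a density into a proper subspace of $\mathbb R^{N+1}$.

**Lemma 3.** *For measurable $s:\Omega\to[-1,1]$, $0<\theta\le1$ and $x>0$, the probability that $F$ holds and (5) fails is at most $2e^{-x}$.*

*Proof.* The rule $\hat\lambda$ is local. Adding or deleting points outside $R$ does not change $D$ near $\hat\lambda$, so by convexity $\hat\lambda$ remains a minimizer. The old and new sets of minimizers are convex and agree near $\hat\lambda$, so it remains the minimizer of least norm.

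First let $0\le s\le1$, and let $A$ be the sum of $s(\omega_j)$ over the points of $\xi\cap R$. By complementary slackness, $u_j=1$ if $r_j>\hat\lambda\cdot\mathbf X^j$, and $u_j=0$ if $r_j<\hat\lambda\cdot\mathbf X^j$. Together with (13), (3) and the law of $r_j$, this gives

$$kQ(s)\le A\le kQ(s)+N,\qquad B:=\int_Rs\,d\nu=kE(f_{n,k}s).$$

We have $1-e^{-\theta s}\ge(1-e^{-\theta})s$ and $e^{\theta s}-1\le(e^\theta-1)s$. Apply Lemma 2 with $\psi=\mp\theta s$ and use Markov's inequality. Each of

$$(1-e^{-\theta})B\le\theta A+x,\qquad(e^\theta-1)B\ge\theta A-x$$

holds on $F$ outside an event of probability $e^{-x}$. They imply $B\le(1+\theta)(A+x/\theta)$ and $B\ge(1-\theta)A-x/\theta$ respectively, and hence

$$k\Delta(s)\le\theta kQ(s)+2N+2x/\theta,\qquad-k\Delta(s)\le\theta kQ(s)+x/\theta .$$

For general $s$, apply the first bound to $s_+$ and the second to $s_-$, and add. □

The next lemma combines the nearest point argument of [9] with random thinning.

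**Lemma 4.** *Let $\kappa_n=\min_{a\cdot\mathbf 1=0}\#\{j\le M_n:a\cdot\mathbf X^j\ge0\}$. Then $\mathbb P(\kappa_n<k)\le2^{N+k}e^{-\alpha n/4}$.*

*Proof.* Keep each point of $\xi$ independently with probability $1/2$. Let $F'$ be the event that some $\lambda$ with $\lambda\cdot\mathbf 1=0$ satisfies $\lambda\cdot\mathbf X^j\ge r_j$ at all kept points.

If $\kappa_n<k$ is witnessed by $a$, then with conditional probability at least $2^{-k}$ all points with $a\cdot\mathbf X^j\ge0$ are discarded. A large multiple of $-a$ then witnesses $F'$. So $\mathbb P(\kappa_n<k)\le2^k\mathbb P(F')$.

On $F'$ choose the admissible $\lambda$ of least norm. This rule is local, since strictly slack constraints do not affect the solution of a convex program. By (13), its region $R$ contains at most $N$ kept points. Also $R\supset\{\lambda\cdot\mathbf X\le0\}\times[1,\infty)$, which has intensity at least $\alpha n/2$ for the thinned process. Lemma 2 with $\psi=-\ln2$ gives $2^{-N}e^{\alpha n/4}\,\mathbb P(F')\le1$. □

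**Lemma 5.** *A convex body $K$ of dimension $m$ can be covered by at most $(6/\varepsilon)^m$ translates of $-\varepsilon K$, for $0<\varepsilon\le1$.*

*Proof.* The function $x\mapsto\operatorname{vol}(K\cap(x-K))$ is supported on $2K$ and has integral $\operatorname{vol}(K)^2$. So for some $x$ the symmetric body $B=(K\cap(x-K))-x/2$ has volume at least $2^{-m}\operatorname{vol}(K)$.

Take a maximal family of disjoint sets $y_i+\frac\varepsilon2B$ with $y_i\in K$. They lie in a translate of $(1+\varepsilon/2)K$, so there are at most $(6/\varepsilon)^m$ of them. By maximality the sets $y_i+\varepsilon B$ cover $K$. Finally, $B\subset x/2-K$. □
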